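\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sup}{\mathcal{S}}
\newcommand{\qedbox}{\hfill$\square$\medskip}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{\bf A Short Proof of the Minimal Solution Theorem for Quasi-Monotone Two-Point Boundary Value Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of a theorem of Bociu, Nguyen and Roy on forward-backward quasi-monotone systems with locally bounded Carath\'eodory right-hand side: if supersolutions exist and have a common lower bound, then their pointwise infimum is the minimal solution. In each equation, all unknowns but one are frozen at the infimum. After a truncation, the resulting scalar Cauchy problems have solutions which lie below the infimum and together form a supersolution. They therefore coincide with the infimum. The only tools are Picard iteration and dominated convergence.

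\medskip
{\footnotesize\noindent{\bf AMS Mathematics Subject Classification.} 34B15, 34C12, 34A40}
\end{abstract}

\section{Introduction}

Let $T>0$, $\bar x\in\R^{N_1}$ and $\bar y\in\R^{N_2}$ be given. We look for maps $x:[0,T]\to\R^{N_1}$ and $y:[0,T]\to\R^{N_2}$ which solve
\begin{equation}\label{ode}
\left\{\begin{array}{l}\dot x=f(t,x,y),\\[1mm] \dot y=g(t,x,y),\end{array}\right.
\qquad\text{a.e. } t\in[0,T],
\end{equation}
and take the prescribed values
\begin{equation}\label{bc}
x(0)=\bar x,\qquad\qquad y(T)=\bar y.
\end{equation}
The regularity required of the right-hand side is the following.
\begin{itemize}
\item[{\bf (A).}] The maps $f$ and $g$, with values in $\R^{N_1}$ and $\R^{N_2}$ respectively, are measurable in $t$, continuous in $x$ and $y$, and bounded on every bounded subset of $[0,T]\times\R^{N_1}\times\R^{N_2}$.
\end{itemize}
For vectors, $\preceq$ denotes the componentwise order. Inequalities between functions are understood pointwise on $[0,T]$.

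\begin{definition}[Solution, Minimal Solution]
A (Carath\'eodory) solution is an absolutely continuous pair $(x,y)$ satisfying \eqref{ode}--\eqref{bc}. It is minimal if $x\preceq\tilde x$ and $y\preceq\tilde y$ for every solution $(\tilde x,\tilde y)$.
\end{definition}

The equations are tied to the order by a quasi-monotonicity condition.
\begin{itemize}
\item[{\bf (M).}] Each $f_i$ is non-decreasing in every component of $(x,y)$ other than $x_i$. Each $g_j$ is non-increasing in every component of $(x,y)$ other than $y_j$.
\end{itemize}

\begin{definition}[Supersolution]
A supersolution of \eqref{ode}--\eqref{bc} is an absolutely continuous pair $(x,y)$ with $x(0)\succeq\bar x$, $y(T)\succeq\bar y$, and
\[
\dot x\succeq f(t,x,y),\qquad \dot y\preceq g(t,x,y)\qquad\text{for a.e. } t\in[0,T].
\]
\end{definition}

Bociu, Nguyen and Roy \cite[Theorem 2.2]{BNR} prove that under {\bf (A)} and {\bf (M)}, if supersolutions exist and have a common lower bound, then their pointwise infimum is the minimal solution. Their proof, the only one known to us, approaches the infimum from above. It first shows that the minimum of two supersolutions is a supersolution. A one-sided Lipschitz estimate and a diagonal argument, over the rational times and the jumps of the infimum, then produce a decreasing sequence of supersolutions converging to it. Lipschitz continuity of the infimum is obtained by contradiction, by splicing a supersolution with a solution of a vector Cauchy problem. This step uses Carath\'eodory's existence theorem and a comparison principle for systems. A second splicing argument gives the equations.

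The description of extremal solutions through differential inequalities goes back to Peano \cite{P}. For scalar Cauchy problems of Carath\'eodory type, Goodman \cite{G} identifies the least solution with the infimum of the supersolutions; see L\'opez Pouso \cite{LP} for the history. Hassan and Rzymowski \cite{HR} and Biles and Schechter \cite{BS} treat Cauchy problems for discontinuous equations and quasi-monotone systems. The work closest in method to the present one is that of Cid \cite{C}, who uses Tarski's fixed point theorem \cite{T} to pass from scalar Cauchy problems to boundary value problems for quasi-monotone functional systems. Order methods are applied to forward-backward stochastic systems by Antonelli and Hamad\`ene \cite{AH} and by Dianetti \cite{D}.

Tarski's theorem needs a complete lattice that is mapped into itself. This usually comes from an ordered pair of sub- and supersolutions, or from a global bound on the right-hand side, and neither is assumed in \cite{BNR}. Our observation is that no such lattice has to be built. It is enough to carry out the reduction to scalar equations once, at the infimum itself, after truncating from below.

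\medskip
{\bf Summary of Main Results.} In Section 2 we prove the theorem of \cite{BNR} under its original hypotheses. We begin with a lemma on a single scalar equation, proved in full, from which the theorem follows by two chains of inequalities. We use no minima of supersolutions, no minimizing sequence, no compactness in function spaces, and no existence or comparison theorem for systems. All we need to know in advance about the infimum is that it is bounded and measurable. Its absolute continuity, the equations and the boundary conditions are obtained together in the last step.

The individual ingredients are not new. The scalar lemma is a variant of the result of Peano and Goodman, and we prove it by the Lipschitz approximation that Lepeltier and San Mart\'in \cite{LS} use for backward stochastic equations. The freezing of components is in the spirit of \cite{C}, and the closing argument is modeled on the proof of Tarski's theorem. A truncation from below already appears in Step 3 of the proof in \cite{BNR}.

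\section{Existence of the minimal solution}

We start with the scalar Cauchy problem.

\begin{lemma}\label{L}
Let $h:[0,T]\times\R\to\R$ be measurable in the first variable, continuous in the second, bounded on bounded sets, and such that $h\geq -K$ for some constant $K$. Let $a\in\R$, and let $\beta$ be absolutely continuous with $\beta(0)\geq a$ and $\dot\beta\geq h(t,\beta)$ a.e. Then the problem
\[
\dot\varphi=h(t,\varphi)\quad\text{a.e.},\qquad \varphi(0)=a,
\]
has an absolutely continuous solution $\varphi$ on $[0,T]$ such that $\varphi\leq\psi$ for every absolutely continuous $\psi$ satisfying
\begin{equation}\label{psi}
\psi(0)\geq a,\qquad \dot\psi\geq h(t,\psi)\quad\text{a.e. on the set }\{\psi\leq\beta\}.
\end{equation}
\end{lemma}

\noindent{\bf Proof. 1.} For $n\geq1$, set
\[
h_n(t,r)\doteq\inf_{q\in\R}\big\{h(t,q)+n|r-q|\big\}.
\]
Then $-K\leq h_n\leq h_{n+1}\leq h$. Each $h_n$ is $n$-Lipschitz in $r$, and it is measurable in $t$ because rational $q$ suffice. Comparing with $q=r$, we see that the infimum can be restricted to $|q-r|\leq (h(t,r)+K)/n$. The continuity of $h(t,\cdot)$ therefore gives
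\begin{equation}\label{conv}
h_n(t,r_n)\to h(t,r)\qquad\text{whenever } r_n\to r.
\end{equation}
By Picard iteration, there is a continuous $\varphi_n$ with
\begin{equation}\label{picard}
\varphi_n(t)=a+\int_0^t h_n(s,\varphi_n(s))\,ds,\qquad t\in[0,T].
\end{equation}
Indeed, the right-hand side defines a contraction of $\mathcal C([0,T])$ for the norm $\max_t e^{-2nt}|\varphi(t)|$.

\medskip
\noindent{\bf 2.} For any absolutely continuous $\psi$ with $\psi(0)\geq a$, we have
\begin{equation}\label{comp}
\dot\psi\geq h_n(t,\psi)\ \text{ a.e. on }\{\psi<\varphi_n\}
\qquad\Longrightarrow\qquad \varphi_n\leq\psi.
\end{equation}
To see this, let $d(t)\doteq e^{-nt}(\varphi_n(t)-\psi(t))$. Then $d(0)\leq0$, and the Lipschitz bound on $h_n$ gives $\dot d\leq0$ a.e. on $\{d>0\}$. If $d(t)>0$ for some $t$, integrating from the last zero of $d$ before $t$ yields a contradiction.

Taking $\psi=\varphi_{n+1}$ and $\psi=\beta$ in \eqref{comp}, we get $\varphi_1\leq\varphi_2\leq\cdots\leq\beta$. In particular $\{\psi<\varphi_n\}\subseteq\{\psi\leq\beta\}$, so \eqref{comp} applies to every $\psi$ satisfying \eqref{psi}. Hence $\varphi\doteq\lim_n\varphi_n$ lies below all such $\psi$.

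\medskip
\noindent{\bf 3.} The functions $\varphi_n$ are uniformly bounded. Since $-K\leq h_n\leq h$, so are the integrands in \eqref{picard}. By \eqref{conv} and dominated convergence, $\varphi(t)=a+\int_0^t h(s,\varphi(s))\,ds$ for all $t\in[0,T]$. \qedbox

By the change of variable $t\mapsto T-t$, the lemma also holds backward in time, with the data placed at $T$ and with $\dot\beta,\dot\varphi,\dot\psi$ replaced by $-\dot\beta,-\dot\varphi,-\dot\psi$. We can now prove the theorem.

\begin{theorem}[{\cite[Theorem 2.2]{BNR}}]\label{main}
Let {\bf (A)} and {\bf (M)} hold, and suppose that the set $\Sup$ of supersolutions of \eqref{ode}--\eqref{bc} is nonempty and uniformly bounded below. Then the pointwise infimum of $\Sup$ is the minimal solution of \eqref{ode}--\eqref{bc}.
\end{theorem}

\noindent{\bf Proof.} To treat all components alike, write $N=N_1+N_2$, $z=(x,y)$, $\bar z=(\bar x,\bar y)$ and $F=(f,-g)$. Put $(\sigma_i,t_i)=(1,0)$ for $i\leq N_1$, and $(\sigma_i,t_i)=(-1,T)$ for $i>N_1$. An absolutely continuous $z$ belongs to $\Sup$ exactly when
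\begin{equation}\label{super}
\sigma_i\dot z_i\geq F_i(t,z)\quad\text{a.e.},\qquad z_i(t_i)\geq\bar z_i,\qquad i=1,\dots,N,
\end{equation}
and it is a solution when equality holds throughout. Condition {\bf (M)} says that $F_i$ is non-decreasing in $z_k$ for all $k\neq i$.

\medskip
\noindent{\bf 1.} Let $z^*$ be the pointwise infimum of $\Sup$, and fix one $w\in\Sup$. The map $z^*$ is bounded below by hypothesis and above by $w$. Its components are infima of continuous functions, so they are upper semicontinuous and hence measurable. By {\bf (A)}, the frozen right-hand sides
\[
G_i(t,r)\doteq F_i\big(t,z_1^*(t),\dots,z_{i-1}^*(t),\,r,\,z_{i+1}^*(t),\dots,z_N^*(t)\big)
\]
are then measurable in $t$, continuous in $r$, and bounded on bounded sets. Choose $K$ so large that $G_i(t,r)\geq-K$ whenever $z_i^*(t)\leq r\leq w_i(t)$, and set
\[
H_i(t,r)\doteq\max\{G_i(t,r),-K\}.
\]

\noindent{\bf 2.} Every $z\in\Sup$ satisfies $z\succeq z^*$. By {\bf (M)} and the choice of $K$,
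\begin{equation}\label{chain1}
\sigma_i\dot z_i~\geq~F_i(t,z)~\geq~G_i(t,z_i)~=~H_i(t,z_i)\qquad\text{a.e. on }\{z_i\leq w_i\}.
\end{equation}
For $z=w$ this holds a.e. on $[0,T]$. Thus Lemma \ref{L} applies with $h=H_i$, $a=\bar z_i$ and $\beta=w_i$, forward in time if $\sigma_i=1$ and backward if $\sigma_i=-1$. It provides an absolutely continuous $\phi_i$ with
\[
\sigma_i\dot\phi_i=H_i(t,\phi_i)\quad\text{a.e.},\qquad \phi_i(t_i)=\bar z_i,
\]
which, by \eqref{chain1}, lies below $z_i$ for every $z\in\Sup$. Hence $\phi\doteq(\phi_1,\dots,\phi_N)\preceq z^*$.

\medskip
\noindent{\bf 3.} Since $\phi\preceq z^*$, a second use of {\bf (M)} gives
\begin{equation}\label{chain2}
\sigma_i\dot\phi_i~=~H_i(t,\phi_i)~\geq~G_i(t,\phi_i)~\geq~F_i(t,\phi)\qquad\text{a.e. on }[0,T].
\end{equation}
So $\phi\in\Sup$, whence $\phi\succeq z^*$, and therefore $\phi=z^*$. It follows that $z^*$ is absolutely continuous, that $z_i^*(t_i)=\bar z_i$, and, by the choice of $K$, that
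\[
\sigma_i\dot z_i^*~=~H_i(t,z_i^*)~=~G_i(t,z_i^*)~=~F_i(t,z^*)\qquad\text{a.e. on }[0,T].
\]
Thus $z^*$ is a solution. It is minimal because every solution belongs to $\Sup$. \qedbox

\begin{remark}\rm
The truncation does the work usually done by a subsolution. It keeps the scalar solutions from escaping to $-\infty$. Because it can only raise the right-hand side, \eqref{chain2} holds wherever $\phi$ goes, and we never have to check beforehand that the truncation is inactive along $\phi$.
\end{remark}

\begin{remark}\rm
In optimal control and mean field games, the terminal condition often has the form $y(T)=\Psi(x(T))$. Let $\Psi:\R^{N_1}\to\R^{N_2}$ be order preserving, not necessarily continuous, and require $y(T)\succeq\Psi(x(T))$ of supersolutions. Theorem \ref{main} then holds for this problem, with the same assumptions on $f$, $g$ and $\Sup$. Indeed, write $z^*=(x^*,y^*)$ and run the proof with $\bar y\doteq\Psi(x^*(T))$. In Step 2, each $(x,y)\in\Sup$ satisfies $y(T)\succeq\Psi(x(T))\succeq\bar y$. In Step 3, the map $\phi=(\xi,\eta)\preceq z^*$ satisfies $\eta(T)=\Psi(x^*(T))\succeq\Psi(\xi(T))$. Hence again $\phi\in\Sup$ and $\phi=z^*$, which gives $y^*(T)=\Psi(x^*(T))$.
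\end{remark}

\end{document}
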